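# A Sharp Correction to the Robust Outcome Test When Decision Makers Differ

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust outcome test of Gaebler and Goel infers that a group faces a stricter standard when its members are approved less often and succeed more often. Its guarantee assumes that the groups' risk distributions are likelihood-ratio ordered. For data pooled over decision makers, it assumes the same of their threshold distributions. We keep the first assumption, take cases to be assigned independently of thresholds, and determine the cost of dropping the second. Suppose the more frequently approved group has success rate at most one half, and its approval rate varies across decision makers with coefficient of variation at most $v$. If the odds ratio of the success rates exceeds $1+v^2$, then some decision makers do apply the stricter standard that the test reports. Any smaller ratio can arise when *every* decision maker favors the apparent victims by the same amount. We find the exact cutoff for all success rates, the best possible test based on decision and success rates, and a sharp bound for real-valued outcomes.

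## 1 Introduction

Evidence of discrimination often consists of four numbers: how often members of two groups are approved, and how often those approvals succeed. Benchmark tests compare the first pair, and outcome tests (Becker, 1957) compare the second. Either can mislead when the groups differ in their distributions of risk (Simoiu et al., 2017).

Gaebler and Goel (2025) showed that the two tests cannot both mislead if the risk distributions have the monotone likelihood ratio property (MLRP). Their *robust outcome test* reports discrimination when the two agree. They applied it to 56 police agencies, and it has since been adapted to peer review (Ibrahim et al., 2026). Such data pool many decision makers. To allow for this, their general theorem imposes a second MLRP, on the distributions of the thresholds applied to the two groups. They check the first condition against data. The second is supported by parametric examples and by the intuition that it holds when decisions respond to risk similarly in both groups.

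That intuition can fail. Consider the following loan applicants, whose risk distributions have the MLRP.

| Repayment probability | 10% | 30% | 70% | 80% |
|---|---|---|---|---|
| Share of group 0 | 20% | 40% | 30% | 10% |
| Share of group 1 | 60% | 20% | 15% | 5% |

Half of the loan officers require a repayment probability of 25% from group 0 and 15% from group 1. The others require 75% and 65%. Every officer therefore gives group 1 a ten-point advantage. Yet group 1 is approved less often (30% against 45%) and repays more often (58% against 54%), so the test reports discrimination against it. The reason is that favoritism shifts group 1's loans toward the strict officers, whose loans perform best.

Several ingredients of this example are known. Anwar and Fang (2006) warned that pooling officers with different standards can invalidate an outcome test. Chambers and Healy (2011) and Lagziel and Lehrer (2019) showed that raising a cutoff on a noisy signal can lower the mean of those selected, and Lu and Smits (2026) study how decision noise moves that mean. Arnold et al. (2018), Feigenberg and Miller (2022), and Marx (2022) put differences between decision makers to use, but need outcomes broken down by decision maker or by type of decision maker. To our knowledge, no earlier work determines which *pooled* rates still reveal the direction of discrimination.

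Here we answer that question with matching bounds and constructions. The answer is a sensitivity analysis in the spirit of VanderWeele and Ding (2017), whose one parameter is the dispersion of approval rates across decision makers. If nothing is known about the dispersion, the outcome odds ratio must exceed the reciprocal of the higher decision rate. If approval rates have a log-concave density, a ratio of outcome rates above about 1.163 is enough.

## 2 Statistical Guarantees

### 2.1 Formal Setup

An individual has a group $G\in\{0,1\}$, an integrable outcome $Y$, and a risk $R$ with $\mathbb E[Y\mid R,G]=R$. Outcomes are binary unless we say otherwise. Let $\mu_g$ be the law of $R$ in group $g$. A decision maker is a pair of thresholds $(T_0,T_1)$, and the decision is $D=\mathbf 1(R\ge T_G)$. A *population* is a joint law of these variables satisfying two assumptions.

1. The laws $\mu_0$ and $\mu_1$ are mutually absolutely continuous, and $L=d\mu_1/d\mu_0$ is monotone, in either direction.
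2. The pair $(T_0,T_1)$ is independent of $(G,R,Y)$.

The *risk-decision curves* are $d_g(r)=\Pr(T_g\le r)$. Since we allow infinite thresholds, any non-decreasing, right-continuous curves can be written this way. The analyst sees the decision and outcome rates
$$a_g=\Pr(D=1\mid G=g),\qquad h_g=\mathbb E[Y\mid D=1,G=g].$$
We take $a_g\in(0,1)$ and, for binary outcomes, $h_g\in(0,1)$.

The robust outcome test *flags* the data if $a_1<a_0$ and $h_1>h_0$. Call a population *null* if $d_1(R)\ge d_0(R)$ almost surely. This holds whenever $T_1\le T_0$. Ruling out null populations therefore shows that some decision makers hold group 1 to a higher standard. If the curves do not cross, it shows that $d_1\le d_0$, strictly with positive probability. Gaebler and Goel reach this last conclusion from any flag, provided the laws of $T_0$ and $T_1$ have the MLRP (Theorem 3 in their arXiv version).

In place of that proviso, we limit how much decision makers differ. A decision maker's *leniency* is the share of group 0 that they would approve:
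$$A=\mu_0([T_0,\infty)),\qquad \mathbb E A=a_0 .$$
The *dispersion* of the population is $\operatorname{sd}(A)/a_0$. Because $0\le A\le1$, its square is at most
$$V=(1-a_0)/a_0 .$$
For $0<v\le\sqrt V$, define
$$
\Omega=\begin{cases}
1+v^2, & h_0\le \frac12,\\[4pt]
1+\dfrac{v^2}{4h_0(1-h_0)}, & \frac12\le h_0\le 1-\frac{v^2}{2V},\\[10pt]
1+\dfrac{V}{h_0}\Big(1-\dfrac{V(1-h_0)}{v^2}\Big), & h_0\ge 1-\frac{v^2}{2V}.
\end{cases}
$$
We compare this cutoff with the outcome odds ratio
$$\omega=\frac{h_1/(1-h_1)}{h_0/(1-h_0)} .$$

**Theorem 1.** *Fix rates with $a_1<a_0$ and $h_1>h_0$, and let $0<v\le\sqrt V$.*

*(i) If $\omega>\Omega$, no null population with dispersion at most $v$ has these rates.*

*(ii) If $\omega<\Omega$, some population with dispersion at most $v$ has exactly these rates, has positive risk densities on $(0,1)$, and satisfies $T_1=T_0-b$ for a constant $b>0$.*

In part (ii), the two risk-decision curves are exact translates, so decisions are equally sensitive to risk in the two groups.

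The choice $v=\sqrt V$ places no restriction on decision makers, and it gives $\Omega=1/a_0$ for every $h_0$. With no assumption on thresholds, then, a flag rules out the null when $\omega>1/a_0$ and does not when $\omega<1/a_0$.

### 2.2 Proof of Theorem 1(i)

We index individuals by their rank in group 0's risk distribution. Let $r$ be the non-increasing function on $(0,1)$ that carries the uniform law to $\mu_0$. Put $\ell=L\circ r$ and $p_g=d_g\circ r$. Then $\ell$ is positive and monotone with integral one, and $p_0(x)=\Pr(A>x)$ almost everywhere. The rates are
$$a_0=\int p_0,\qquad a_0h_0=\int rp_0,\qquad a_1=\int \ell p_1,\qquad a_1h_1=\int r\ell p_1 .$$
A null population has $p_0\le p_1\le1$.

For $q\in(0,1)$, write
$$m(q)=\int_0^q p_0=\mathbb E\min(A,q),\qquad u=\frac{\mathbb E(q-A)_+}{a_0},\qquad w=\frac{\mathbb E(A-q)_+}{a_0}.$$
The function $m$ is concave, and
$$m(q)=a_0(1-w)=q-a_0u,\qquad q/a_0=1+u-w. \tag{1}$$
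Finally, let $\tau(s)$ be the mean of the highest fraction $s$ of outcomes among approved members of group 0, splitting ties as needed. For binary outcomes, $\tau(s)=\min(1,h_0/s)$.

The first lemma bounds how far favoritism can raise an outcome rate. It holds for real-valued outcomes.

**Lemma 2.** *Consider a null population with $h_1>h_0$ and $\ell$ non-decreasing. The last condition is automatic if $a_1<a_0$. Then, for some $q\in(0,1)$,*
$$h_1\le\frac{h_0+u\,\tau(1-w)}{1+u}. \tag{2}$$

*Proof.* If $\ell$ is non-increasing, Chebyshev's integral inequality gives $a_1\ge\int\ell p_0\ge a_0$. This proves the second sentence.

Let $q=\mu_0((h_1,\infty))$, so that $r>h_1$ before $q$ and $r\le h_1$ after it. We have $\int(r-h_1)\ell p_1=0$, which excludes $q=1$. It also excludes $q=0$, since then $r=h_1$ wherever $p_1>0$, forcing $h_0=h_1$. As $(r-h_1)(\ell-\ell(q))\le0$ and $\ell(q)>0$,
$$0\le\int_0^1(r-h_1)p_1\le\int_0^1(r-h_1)p_0+\int_0^q(r-h_1)(1-p_0). \tag{3}$$

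Let $c=\int_0^q rp_0\,/\,m(q)$. This is the mean outcome of a fraction $1-w$ of the approved members of group 0, so $c\le\tau(1-w)$. Both $r$ and $p_0$ are non-increasing, so Chebyshev's inequality on $(0,q)$ gives $\int_0^q r\le cq$. Hence
$$\int_0^q r(1-p_0)\le c\,(q-m(q))=c\,a_0u .$$
Dividing (3) by $a_0$ yields $0\le h_0-h_1+(c-h_1)u$, and (2) follows. ∎

Next we bound $u$ in terms of $w$. For $w\in[0,1]$, let
$$
\varphi(w)=\max_{v\le y\le V/v}(vy-wy^2)=\begin{cases}
V-V^2w/v^2,& w\le v^2/(2V),\\
v^2/(4w),& v^2/(2V)\le w\le 1/2,\\
v^2(1-w),& w\ge1/2 .
\end{cases}
$$
This function is non-increasing, and $\Omega=1+\varphi(1-h_0)/h_0$. The following is a form of Scarf's (1958) inequality for bounded variables (see Jansen et al., 1986). We include a proof.

**Lemma 3.** *If the dispersion is at most $v$, then $u\le\varphi(w)$ for every $q\in(0,1)$.*

*Proof.* The case $u=0$ is trivial. If $w=0$, then $u=q/a_0-1\le V=\varphi(0)$. Otherwise $\pi=\Pr(A\le q)$ lies in $(0,1)$. Set $y=\sqrt{\pi/(1-\pi)}$. By (1),
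$$\mathbb E[A/a_0\mid A>q]-1=u+wy^2 .$$
The left side is at most $y^2$ because $A\ge0$, and at most $V$ because $A\le1$. It also equals $\operatorname{Cov}(A/a_0,\mathbf 1(A>q))/(1-\pi)$, which is at most $vy$ by Cauchy–Schwarz. Thus
$$u\le\min(y^2,vy,V)-wy^2 .$$
This expression is non-decreasing for $y\le v$ and non-increasing for $y\ge V/v$. In between, it equals $vy-wy^2$. ∎

*Proof of Theorem 1(i).* Suppose the population is null, with dispersion at most $v$. Since $\tau\ge h_0$, the right side of (2) is non-decreasing in $u$. The lemmas therefore give $h_1\le\Phi(w)$ for some $w\in[0,1)$, where
$$\Phi(w)=\frac{h_0+\varphi(w)\min\{1,\,h_0/(1-w)\}}{1+\varphi(w)} .$$
We claim that $\Phi$ is largest at $w=1-h_0$. To the right of that point the minimum equals one, and $\Phi$ is non-increasing because $\varphi$ is. To the left,
$$1-\frac{h_0}{\Phi(w)}=\frac{w\,\varphi(w)}{1+\varphi(w)-w}. \tag{4}$$
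For $w\le1/2$, the numerator in (4) is non-decreasing and the denominator is decreasing. For $w\ge1/2$, the ratio equals $v^2w/(1+v^2)$, which is increasing. This proves the claim.

The odds corresponding to $\Phi(1-h_0)$ are $(h_0+\varphi(1-h_0))/(1-h_0)$. Hence $\omega\le\Omega$. ∎

## 3 Assessing Sharpness

The proof suggests a worst case. Risk is close to zero or one. Strict decision makers turn away many excellent applicants from group 0, and a small favor lets in their counterparts from group 1. The same favor from lenient decision makers changes almost nothing. We carry this out for an arbitrary distribution of leniency. Write
$$f_g=a_g(1-h_g)$$
for the share of group $g$ that is approved and fails.

**Lemma 4.** *Let $A$ have any law on $[0,\beta]$ with mean $a_0$, where $\beta<1$. Let $q$ solve $m(q)=a_0h_0$. Suppose that*
$$1<\omega<\frac{q}{a_0h_0}\qquad\text{and}\qquad f_1\le f_0 .$$
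*Then some population has this law of leniency, the rates $(a_0,h_0,a_1,h_1)$, positive risk densities on $(0,1)$, and $T_1=T_0-b$ for a constant $b>0$.*

*Proof.* The function $m$ increases strictly until it reaches $a_0$, and $m(\beta)=a_0$. So $q$ is unique and $0<q<\beta$.

*Group 0.* For small $\varepsilon>0$ and $z$ near $q$, let $r$ be the piecewise linear function through
$$(0,1),\qquad(z,1-\varepsilon^2),\qquad(z+\varepsilon,\varepsilon),\qquad(1,0). \tag{5}$$
Let $\mu_0$ be the image of the uniform law under $r$, and set $T_0=r(A)$. Leniency is then $A$. We have $|\int rp_0-m(z)|\le3\varepsilon$. By the intermediate value theorem, we can choose $z=z_\varepsilon\to q$ so that $\int rp_0=a_0h_0$. Group 0 now has the required rates.

*The favor.* For $0\le b\le\varepsilon^2$, set $T_1=T_0-b$ and $B=r^{-1}(T_1)$. On $[z,1]$, the function $r$ falls at rate at least $\varepsilon$. So, for small $\varepsilon$, the rank $B$ is well defined and
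$$A\le B\le\max(A,z)+\varepsilon<x^*,\qquad x^*=(1+\beta)/2 .$$
Consider the continuous function
$$\tilde h(b)=\mathbb E\Big[\int_0^B r\Big]\Big/\,\mathbb EB .$$
It equals $h_0$ at $b=0$. At $b=\varepsilon^2$ we have $T_1\le r(z)$, and so $B\ge z$. In that case $B\to\max(A,q)$ uniformly as $\varepsilon\to0$, and
$$\tilde h(\varepsilon^2)\to\frac{q}{\mathbb E\max(A,q)}=\frac{q}{q+f_0}.$$
The hypothesis on $\omega$ says exactly that $h_0<h_1<q/(q+f_0)$. We can therefore fix a small $\varepsilon$ and a $b\in(0,\varepsilon^2)$ with $\tilde h(b)=h_1$.

*Group 1.* Let $c=a_1/\mathbb EB$. Since
$$(1-h_1)\,\mathbb EB=\mathbb E\int_0^B(1-r)\ \ge\ \mathbb E\int_0^A(1-r)=f_0\ \ge\ a_1(1-h_1),$$
we have $c\le1$. Define $\ell=c$ on $(0,x^*)$ and $\ell=(1-cx^*)/(1-x^*)$ on $[x^*,1)$. This function is positive and monotone with integral one. Because $B<x^*$, group 1 has decision rate $c\,\mathbb EB=a_1$ and outcome rate $\tilde h(b)=h_1$. Both risk densities are positive step functions. ∎

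*Proof of Theorem 1(ii).* Let $w=1-h_0$, and let $y$ attain the maximum defining $\varphi(w)$. Let $A/a_0$ equal $1+vy$ with probability $1/(1+y^2)$, and $1-v/y$ otherwise. Then $A$ lies in $[0,1]$ and has mean $a_0$ and dispersion $v$. Put
$$q/a_0=h_0+\varphi(w)=1+vy-w(1+y^2).$$
This number lies strictly between the two values of $A/a_0$, because $w>0$ and $\varphi(w)>0$. Hence $\mathbb E(A-q)_+=a_0w$. It follows that $m(q)=a_0h_0$ and $q/(a_0h_0)=\Omega$.

Now shrink $A$ slightly toward its mean. Its support moves inside $(0,1)$, its dispersion falls, and the root of $m(q)=a_0h_0$ moves continuously. So we still have $\omega<q/(a_0h_0)$. Flagged rates satisfy $f_1<f_0$, and Lemma 4 applies. ∎

## 4 General Rates and General Utilities

Theorem 1 decides which flags can be trusted. A different function of the four rates might also draw conclusions from data that are not flagged. Our next result describes everything such a function can do, apart from an equality case. For $h_1>h_0$, define
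$$\psi=\frac{f_0-f_1}{a_0a_1(h_1-h_0)}=\frac1{a_0}+\frac{(a_0-a_1)(1-h_0)}{a_0a_1(h_1-h_0)} . \tag{6}$$

**Theorem 5.** *Let outcomes be binary. Fix any four rates in $(0,1)$, and let $0<v\le\sqrt V$.*

*(i) If $h_1>h_0$ and $\min(\omega,\psi)>\Omega$, no null population with dispersion at most $v$ has these rates.*

*(ii) If $h_1\le h_0$, or if $h_1>h_0$ and $\min(\omega,\psi)<\Omega$, some population with $T_1\le T_0$ and dispersion at most $v$ has these rates.*

By (6), the benchmark test is the inequality $\psi>1/a_0$. The outcome test is $\omega>1$. The best possible test replaces these two different cutoffs by the single cutoff $\Omega$, which moves from $1$ to $1/a_0$ as the permitted dispersion grows.

We turn to real-valued outcomes, such as the amount repaid. Here we let the analyst know the whole law of leniency and the whole law of outcomes among approved members of group 0. Together these determine
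$$H=\sup_{0<q<1}\frac{h_0+u\,\tau(1-w)}{1+u}.$$

**Theorem 6.** *Fix a law of leniency with mean $a_0$ and an integrable law of outcomes with mean $h_0$. Let $a_1<a_0$ and $h_1>h_0$.*

*(i) If $h_1>H$, no null population has these laws and rates.*

*(ii) If $h_1<H$ and leniency is bounded away from one, some population has these laws and rates and satisfies $T_1=T_0-b$ for a constant $b>0$.*

If neither law is a point mass, then $q=a_0$ gives $u,w>0$, and so $H>h_0$. Thus *every* non-constant distribution of leniency bounded away from one allows the uncorrected test to name the wrong group. A shape restriction does, however, give a universal correction.

**Corollary 7.** *Suppose outcomes are non-negative and leniency has a log-concave density. If $a_1<a_0$ and $h_1>Ch_0$, where*
$$C=\Big(1-\max_{x>0}\frac{e^{-x}(e^{-x}+x-1)}{x}\Big)^{-1}\approx1.163,$$
*then the population is not null. No smaller constant has this property.*

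Finally, we record how far the second MLRP can be weakened with no correction at all.

**Proposition 8.** *Let $d_0\le d_1$ be risk-decision curves on $[0,1]$ with $d_1(0)=0$. No population with these curves is flagged if and only if $d_0/d_1$ is non-decreasing on $\{d_1>0\}$.*

This condition is the reversed hazard rate order, which is weaker than the MLRP (Shaked and Shanthikumar, 2007, Chapter 1). For translates, it holds when the curve is log-concave, as logistic curves are. Appendix A proves the results of this section.

## 5 An Illustration with Police Searches

In policing, $D$ is a search and $Y$ indicates that contraband is found. Group 0 is the group that is searched more often and less successfully. The null includes every agency in which no officer searches group 0 on weaker evidence.

When $h_0\le1/2$ and $\omega<1/a_0$, Theorem 1 gives each flag a breakdown value $v^*=\sqrt{\omega-1}$. If the dispersion is known to be below $v^*$, the finding stands. If a larger dispersion is allowed, the same rates could come from an agency in which every officer is biased the other way.

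Take a hypothetical agency that searches 20% of stopped members of group 0, with a 25% hit rate, and searches group 1 less often.

| Hit rate in group 1 | $\omega$ | $v^*$ | Certified by Corollary 7? |
|---|---|---|---|
| 27% | 1.11 | 0.33 | no |
| 30% | 1.29 | 0.53 | yes |
| 35% | 1.62 | 0.78 | yes |
| 40% | 2.00 | 1.00 | yes |

With no assumption about officers, the cutoff is $\omega=5$, which corresponds to a hit rate of 62.5% in group 1. The requirement is far milder when approval is common. At a lending rate of 90%, the cutoff is $10/9$.

## 6 Discussion

Under the MLRP on risks, a flag always shows that the two risk-decision curves differ. Its *direction* depends on a further assumption, and the results above measure that dependence exactly. They do not contradict Gaebler and Goel's theorem, since our counterexamples violate its second hypothesis. Nor have we reanalyzed the California data. The results do suggest reporting a breakdown value with each flag, which needs no additional data.

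There are four limitations. First, we retain the MLRP on risks and the independence of cases and thresholds. Second, dispersion must include all variation in thresholds, including one person's variation from case to case. When each person's thresholds are stable, dispersion is identified without outcomes: $\mathbb EA^2$ is the probability that one decision maker approves two independent members of group 0. Third, the nearly extremal examples have almost two-valued risk and a small shift $b$, so further assumptions on risk could lower the cutoff. Fourth, if the curves may cross, rejecting the null shows only that group 1 faces a higher standard at some levels of risk.

## A Mathematical Appendix

### A.1 Proof of Theorem 5(i)

Take a null population with $h_1>h_0$ and dispersion at most $v$. If $\ell$ is non-decreasing, Lemma 2 applies, and the proof of Theorem 1(i) gives $\omega\le\Omega$. Suppose instead that $\ell$ is non-increasing. We show that $\psi\le\Omega$.

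Let $q$ solve $m(q)=a_0h_0$, and put $\kappa=m(q)/q$. Concavity of $m$ gives $\kappa\ge a_0$. At this $q$ we have $w=1-h_0$, so (1) and Lemma 3 give $1/\kappa=1+u/h_0\le\Omega$. Define
$$J(x)=(\kappa-a_0)\int_0^x(1-r)p_0+f_0\,\big(m(x)-\kappa x\big).$$
For $x\le q$, both terms are non-negative. For $x\ge q$,
$$J(x)\ge(\kappa-a_0)\big(m(x)-a_0h_0\big)+f_0\,\big(m(x)-\kappa x\big).$$
The right side is concave and vanishes at $x=q$ and $x=1$. Hence $J\ge0$ on $[0,1]$.

A non-negative, non-increasing $\ell$ is almost everywhere a positive mixture of indicators of intervals $(0,x)$. So $\int\ell J'\ge0$. Since $p_1\ge p_0$,
$$0\le\int\ell J'\le(\kappa-a_0)f_1+f_0(a_1-\kappa).$$
Rearranging gives $\kappa(f_0-f_1)\le a_0a_1(h_1-h_0)$. Thus $\psi\le1/\kappa\le\Omega$. ∎

### A.2 Proof of Theorem 5(ii)

The proof of Theorem 1(ii) supplies two-point laws for $A$ inside $(0,1)$, with dispersion at most $v$, for which $q/(a_0h_0)$ is arbitrarily close to $\Omega$. Here $q$ solves $m(q)=a_0h_0$. We use these laws in Cases 1 and 2.

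**Case 1** ($1<\omega<\Omega\le\psi$). Since $\psi>0$, we have $f_1<f_0$, and Lemma 4 applies.

**Case 2** ($h_1>h_0$ and $1\le\psi<\Omega$). Choose $A$ with $\psi<q/(a_0h_0)$. Build group 0 from (5), and set $T_1=T_0$.

As before, $f_1<f_0$. Also $\psi<q/m(q)\le1/a_0$, so $a_1>a_0$ by (6). In the $(a,f)$ plane, the line through $(a_0,f_0)$ and $(a_1,f_1)$ is
$$a+\sigma f=1/\psi,\qquad \sigma=\frac{a_1-a_0}{f_0-f_1}>0 .$$
For $0<x\le z$, individuals with ranks uniform on $(0,x)$ have
$$a(x)=\frac{m(x)}x,\qquad f(x)=\frac1x\int_0^x(1-r)p_0\in(0,\varepsilon^2].$$
For small $x$ we have $a(x)=1$, so $a(x)+\sigma f(x)>1/\psi$. At $x=z$, the same quantity tends to $a_0h_0/q<1/\psi$ as $\varepsilon\to0$. Thus, for small $\varepsilon$, some point $(a(x),f(x))$ lies on the line and has $f(x)<f_1$. Then
$$(a_1,f_1)=\theta\,(a_0,f_0)+(1-\theta)\,(a(x),f(x))$$
for some $\theta\in(0,1)$. The monotone likelihood ratio $\ell=\theta+(1-\theta)\mathbf 1_{(0,x)}/x$ gives the required rates.

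**Case 3** ($h_1>h_0$ and $\psi<1$). For $k\in(h_1,1]$, replacing each $h_g$ by $h_g/k$ changes $\psi$ to
$$\frac{a_0(k-h_0)-a_1(k-h_1)}{a_0a_1(h_1-h_0)} .$$
This is below one at $k=1$ and tends to $1/a_1>1$ as $k\downarrow h_1$. Choose $k$ to make it equal to one. The cutoff for the new rates exceeds one, so Case 2 realizes them. Multiplying all risks and thresholds by $k$ restores the original rates and leaves leniency unchanged.

**Case 4** ($h_1\le h_0$). One decision maker suffices. If $h_1=h_0$, let $\mu_g$ put mass $a_g$ at $h_0$ and the rest at zero, and set $T_0=T_1=h_0$.

If $h_1<h_0$, take small $\theta,\eta>0$ and define $t\in(0,h_1)$ by $h_1=(1-\theta)t+\theta h_0$. On the risks $(0,t,h_0)$, set
$$\mu_0=(\eta,\ 1-a_0-\eta,\ a_0),\qquad \mu_1=(1-a_1,\ a_1(1-\theta),\ a_1\theta).$$
The likelihood ratio is decreasing when $\theta$ and $\eta$ are small. The thresholds $T_0=h_0$ and $T_1=t$ give the required rates. ∎

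### A.3 Proof of Theorem 6

Part (i) is Lemma 2. For part (ii), choose $q$ at which the right side of (2) exceeds $h_1$, and put $s=1-w$. Then $\tau(s)>h_0$, so $0<s<1$. Write the outcome law as $s\nu^++(1-s)\nu^-$, where $\nu^+$ is its highest fraction $s$. The two parts have means $c^+=\tau(s)$ and $c^-<c^+$.

Consider the binary problem with the same decision rates and with outcome rates
$$h_0'=s,\qquad h_1'=\frac{h_1-c^-}{c^+-c^-}.$$
Since $h_0=sc^++(1-s)c^-$, our choice of $q$ gives
$$s<h_1'<\frac{s+u}{1+u}.$$
The odds ratio of the binary problem therefore lies strictly between $1$ and $(s+u)/s$. By (1), $m(q)=a_0s$ and $(s+u)/s=q/(a_0s)$. The binary rates are flagged, so they satisfy $f_1'<f_0'$. Lemma 4 realizes them.

In that population, replace each success by an independent draw from $\nu^+$ and each failure by an independent draw from $\nu^-$. Apply the increasing affine map $t\mapsto c^-+(c^+-c^-)t$ to risks and thresholds. Decisions and the MLRP are unchanged, and the thresholds still differ by a positive constant. Approved members of group 0 have the prescribed outcome law, and those of group 1 have mean $h_1$. ∎

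### A.4 Proof of Corollary 7

We first recall a standard comparison with the exponential law. A log-concave density has a log-concave survival function (Bagnoli and Bergstrom, 2005). Since $\Pr(A>0)=1$, it follows that $\Pr(A>q+t)\le\Pr(A>q)\Pr(A>t)$. Integrating over $t\ge0$ gives $w\le\Pr(A>q)=-a_0\,dw/dq$. With $x=q/a_0$, we obtain
$$w\le e^{-x},\qquad u=w+x-1\le e^{-x}+x-1 .$$

Non-negative outcomes satisfy $\tau(s)\le h_0/s$. In a flagged null population, Lemma 2 and (1) then give
$$h_1\le h_0\,\frac{1+u-w}{(1-w)(1+u)}=\frac{h_0}{1-uw/x}\le Ch_0 .$$

For sharpness, let $x$ attain the maximum defining $C$. Let $A$ be an exponential variable conditioned to lie in $[0,1/2]$, with scale tending to zero. At $q=a_0x$, both $u$ and $w$ tend to the upper bounds above. Take binary outcomes with $h_0<1-e^{-x}$, so that eventually $\tau(1-w)=h_0/(1-w)$. Then $\liminf H\ge Ch_0$, and Theorem 6(ii) excludes every smaller constant. ∎

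### A.5 Proof of Proposition 8

Suppose $d_0/d_1$ is non-decreasing. If $L$ is non-decreasing, then $a_1\ge a_0$, as in Lemma 2. Otherwise $L$ is non-increasing. The risks of approved individuals have $\mu_0$-densities proportional to $d_0$ in group 0 and $Ld_1$ in group 1. Their ratio $d_0/(Ld_1)$ is non-decreasing, so $h_0\ge h_1$. In neither case is there a flag.

Conversely, suppose that $t<t'$ lie in $\{d_1>0\}$ and $d_0(t)/d_1(t)>d_0(t')/d_1(t')$. Then $t>0$ and $d_0(t)>0$. On the risks $(0,t,t')$, take $\mu_0=(\frac13,\frac13,\frac13)$ and $\mu_1=(1-2\varepsilon,\varepsilon,\varepsilon)$. These have the MLRP, and $a_1<a_0$ for small $\varepsilon$. Because $d_1(t')/d_1(t)>d_0(t')/d_0(t)$, we also have $h_1>h_0$. The population is flagged. ∎
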